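\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{Optimal Generalization Bounds for Federated Learning with Nested Submodels of Different Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalable federated learning, each client trains a submodel cut from one global model.
Nitta et al.\ bounded the generalization gap of this scheme by a sum of local Rademacher complexities, taken at the empirical distances between consecutive submodels.
We remove the logarithmic factors that multiply this sum, and show that the sum itself can be too large by a power of the number of clients.
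We then determine the worst-case gap under their distance condition, up to universal constants.
The formula covers all distances, all local sample sizes, and all nondecreasing sequences of model dimensions that are at least logarithmic in the total sample size.
It is the cost of the best partition of the hierarchy into blocks, plus a remainder that cannot be avoided.
A second formula, also optimal, applies when the distances are small on each client separately.
Both upper bounds remain valid when the distances are measured after training.
\end{abstract}

\section{Introduction}
Federated learning \cite{McMahan} lets clients train together while their data stay local.
When the clients need models of different sizes, each can be given a submodel of a common network, as in HeteroFL \cite{Diao} and ScalableFL \cite{Nitta}.
A basic statistical question is how much this sharing reduces overfitting.

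Nitta et al.\ \cite{Nitta} studied a hierarchy of $M$ submodels trained on $n$ samples in total.
Let the $j$-th submodel have dimension $d_j$, and let it lie within empirical distance $\rho_j$ of its predecessor on the $\bar n_j$ samples of clients $j,\dots,M$.
Up to logarithmic factors, the leading term of their bound is
$$
\frac1n\sum_{j=1}^M\rho_j\sqrt{d_j\bar n_j}.
$$
This expression charges each change of model to every later client, and it can exceed the bound for training without any sharing.
No lower bound was given.

We find the optimal bound. Our contributions are the following.
\begin{itemize}
\item For general model classes, we prove the bound of \cite{Nitta} without its multiplicative logarithms (Theorem~\ref{thm:path}). We also prove a bound in which the decomposition of the hierarchy may be chosen after training (Theorem~\ref{thm:general}).
\item Our main result, Theorem~\ref{thm:main}, gives the worst-case gap as a function of all the distances, sample sizes and dimensions, up to universal constants. It includes clients that have fewer samples than dimensions.
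\item In simple examples, the optimal leading term is smaller by a factor $M^{1/4}$ than both the bound of \cite{Nitta} and the bound for separate training.
\end{itemize}

\section{Related Works}
\paragraph{Local Rademacher Complexity.}
The closest work is \cite{Nitta}, from which we take the setting and the idea of localizing differences of submodels.
It builds on the compression bound of Suzuki et al.\ \cite{Suzuki} and on the localization theory of \cite{BBM}.
Yousefi et al.\ \cite{Yousefi} developed localized bounds for multi-task learning.

\paragraph{Graph Regularization.}
Maurer \cite{Maurer} and Wang et al.\ \cite{Wang} gave spectral bounds for linear or convex problems whose parameter vectors are close along a graph.
On a path with equal distances and sample sizes, these bounds already grow like the square root of the path length, as one of our formulas does.
Here the models are nonlinear and grow in size, and only their outputs on training data are known to be close.

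\paragraph{Personalized Federated Learning.}
Mansour et al.\ \cite{Mansour} bounded the gap when each cluster of clients uses one model. Our blocks play the role of clusters, but the model may drift inside a block.
Emrani et al.\ \cite{Emrani} gave bounds in terms of the capacities of shared and personal layers.
Bounds that depend on the training algorithm appear in \cite{Kavian,Filatrella}.
We know of no earlier matching upper and lower bounds for the setting of \cite{Nitta}.

\paragraph{Proof Techniques.}
Contraction in the presence of a penalty comes from \cite{LT,Meir}.
Square roots of masses of windows, as in \eqref{eq:J} below, occur in the work of Gin\'e and Zinn on bounded Lipschitz functions \cite{GZ}.
Our lower bounds use the standard dual of weighted interval scheduling, and the unseen-point argument of \cite{EHKV}.

\section{Methods}
\subsection{Setting}
Client $m\in[M]=\{1,\dots,M\}$ holds $n_m\ge1$ samples $z_i^{(m)}=(x_i^{(m)},y_i^{(m)})$ from a distribution $P_m$. All samples are independent.
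For a sequence $a$ we write $a[j,l]=\sum_{m=j}^l a_m$. Put $n=\sum_m n_m$, $\bar n_j=\sum_{m\ge j}n_m$ and $\bar\alpha_j=\bar n_j/n$.

A global model $f\in\calF$ is a choice of all shared and private parameters. It determines real-valued submodels $f^{(1)},\dots,f^{(M)}$.
Let $f^{(0)}=0$, $h_j=f^{(j)}-f^{(j-1)}$ and $\calF_j=\{f^{(j)}:f\in\calF\}$.
Our upper bounds do not need the classes $\calF_j$ to be nested, and our lower bounds use nested classes.
As usual, we assume that suprema can be computed over countable subsets. A supremum of absolute values over an empty set is zero, and $C$ denotes universal constants.

The training and test losses are
$$
\hat L(f)=\frac1n\sum_{m,i}\ell(f^{(m)},z_i^{(m)}),\qquad L(f)=\EE[\hat L(f)].
$$
We study the centered gap
$$
\Delta(f)=L(f)-\hat L(f)-\bigl(L(0)-\hat L(0)\bigr).
$$
The subtracted term is zero for the hinge and logistic losses.
In general it cannot be controlled by the assumptions below, and the proof in \cite{Nitta} also leaves it out.

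Let $\|\cdot\|_{n_m}$ and $\|\cdot\|_{\bar n_m}$ be the root mean squares over the inputs of client $m$ and of clients $m,\dots,M$, respectively.
For radii $\rho\in[0,\infty)^M$ we consider three conditions:
\begin{align}
\|h_j\|_{\bar n_j}&\le\rho_j\quad\text{for all }j,\tag{H1}\\
\|h_j\|_{\bar n_m}&\le\rho_j\quad\text{for all }j\le m,\tag{H2}\\
\|h_j\|_{n_m}&\le\rho_j\quad\text{for all }j\le m.\tag{H3}
\end{align}
Clearly (H3) implies (H2), which implies (H1).
The theorem of \cite{Nitta} is stated under (H2), apart from a misplaced square, and its proof refers to both (H3) and (H1). We treat all three.

\subsection{Decomposition Design}
For a tuple $g=(g_m)_{m\in[M]}$ of functions and independent random signs $\epsilon_{i,m}$, let
$$
\|g\|_n^2=\frac1n\sum_{m,i}g_m(x_i^{(m)})^2,\qquad \|g\|_P^2=\EE\|g\|_n^2,\qquad
X(g)=\frac1n\sum_{m,i}\epsilon_{i,m}\,g_m(x_i^{(m)}).
$$
Fix a set $A\subset[M]$ of clients. Each triple $e=(j,k,l)$ with $0\le j<k\le l\le M$ defines a \emph{piece} $g_e(f)$ and a local Rademacher complexity:
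$$
g_e(f)_m=(f^{(k)}-f^{(j)})\,\one\{m\in A,\ k\le m\le l\},\qquad
R_e(r)=\EE\sup_{f:\,\|g_e(f)\|_P\le r}|X(g_e(f))|.
$$
A set $\calE$ of triples is a \emph{decomposition} if, for each $m\in A$, the pairs $(j,k)$ of its triples with $k\le m\le l$ form a path from $0$ to $m$. In that case
\begin{equation}\label{eq:decomp}
\bigl(f^{(m)}\one\{m\in A\}\bigr)_{m\in[M]}=\sum_{e\in\calE}g_e(f).
\end{equation}

\paragraph{The Full Path.}
The analysis in \cite{Nitta} corresponds to $A=[M]$ and the triples $e_j=(j-1,j,M)$.
Its complexities are $\bar R_j(r)=R_{e_j}(\sqrt{\bar\alpha_j}\,r)/\bar\alpha_j$.\footnote{The definition in \cite{Nitta} has no absolute value. Inserting it at most doubles the complexity and adds $r/\sqrt{\bar n_j}$, a term that their bound already contains.}

\paragraph{Restarts.}
A set $S\subset[M]$ divides $[M]$ into consecutive blocks, with a new block starting at each element of $S$. Let $l_S(j)$ be the last index of the block containing $j$.
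The triples $(0,j,l_S(j))$ for $j\in S$ and $(j-1,j,l_S(j))$ for $j\notin S$ form a decomposition.
A restart pays for a whole submodel, but later clients are no longer charged for earlier differences.

\paragraph{Removing the Loss.}
We remove the loss by contraction \emph{before} applying \eqref{eq:decomp}.
The proof in \cite{Nitta} decomposes first, and then covers $\ell(f^{(j)},\cdot)-\ell(f^{(j-1)},\cdot)$ by covering $h_j$.
Lipschitz continuity alone does not justify that step, because the loss difference also depends on $f^{(j-1)}$.
Our order avoids both the step and the logarithms that it produces.

\section{Theoretical Analysis}
We begin with the assumptions of \cite{Nitta}.
\begin{Assumption}[Lipschitz loss]\label{ass:lip}
The value $\ell(f,z)$ is a $1$-Lipschitz function of $f(x)$ for every $z=(x,y)$.
\end{Assumption}
\begin{Assumption}[Bounded outputs]\label{ass:bdd}
Every submodel takes values in $[-B,B]$, where $B>0$.
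\end{Assumption}
A \emph{majorant} of a complexity $R$ is a function $\phi\ge R$ with $\phi(2r)\le2\phi(r)$ for all $r>0$.

\begin{Theorem}\label{thm:path}
Let Assumptions \ref{ass:lip} and \ref{ass:bdd} hold, and fix $\rho$ and $t>0$.
Let $\phi_j$ be a majorant of $\bar R_j$, let $r_j^*>0$ satisfy
$r_j^{*2}\ge400B\phi_j(r_j^*)+800B^2(t+\log M)/\bar n_j$, and put $\dot r_j=(2\rho_j^2+r_j^{*2})^{1/2}$.
With probability at least $1-2e^{-t}$, every $f$ satisfying (H1) obeys
$$
|\Delta(f)|\le8\sum_{j=1}^M\bar\alpha_j\bar R_j(\dot r_j)
+\min\Bigl\{B,\sum_{j=1}^M\sqrt{\bar\alpha_j}\,\dot r_j\Bigr\}\sqrt{\frac{2t}n}+\frac{8Bt}n.
$$
\end{Theorem}

In \cite{Nitta}, the $j$-th complexity is multiplied by $\sqrt{\log\bar n_j}\log(2\bar n_jB)$, and the last term has order $MB(t+\log 2M)/n$.
For fixed $B$, our $r_j^*$ can be taken of the same order as the fixed point in their proof.
The factor $B$ in front of $\phi_j$, absent there, comes from contracting squares.

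The next bound leaves both the radii and the decomposition free.

\begin{Theorem}\label{thm:general}
Let Assumptions \ref{ass:lip} and \ref{ass:bdd} hold. Fix $A\subset[M]$ and $t>0$, and put $\tau=t+5\log(2n)$.
For each triple $e$, let $\phi_e$ be a majorant of $R_e$, and let $r_e^*>0$ satisfy
\begin{equation}\label{eq:fixed}
r_e^{*2}\ge400B\phi_e(r_e^*)+800B^2\tau/n.
\end{equation}
With probability at least $1-e^{-t}$, for every $f\in\calF$ and every decomposition $\calE$,
$$
|\Delta(f)|\le\sum_{e\in\calE}\Bigl[4R_e(2\dot r_e)+7\dot r_e\sqrt{\frac\tau n}\Bigr]+\frac{2B}n\sum_{m\notin A}n_m,
\qquad \dot r_e=\bigl(2\|g_e(f)\|_n^2+r_e^{*2}\bigr)^{1/2}.
$$
\end{Theorem}

To discuss optimality we need a measure of model size.
Nitta et al.\ evaluate their bound for complexities that are linear in the radius, with a log covering number as the dimension. We use the following version of that condition.

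\begin{Assumption}[Model dimensions]\label{ass:dim}
There are integers $\log_2(2n)\le d_1\le\dots\le d_M$ such that, for every $A$, every $e=(j,k,l)$ and every $r>0$,
$$
R_e(r)\le\kappa\bigl(r\sqrt{d_k/n}+Bd_k/n\bigr),
$$
where $\kappa$ is the universal constant of Lemma~\ref{lem:dim}.
\end{Assumption}

By Lemma~\ref{lem:dim}, it suffices that $d_j$ bound the linear dimension of $\calF_j$, or its uniform log covering number at scale $B/n$.
For networks of pseudo-dimension $v_j$, one can therefore take $d_j=O(v_j\log 2n)$ \cite{Haussler}.

Three quantities describe the optimal rates. Put
$$
\nu_m=n_m\one\{n_m\ge d_m\},\qquad D=\sum_{m=1}^M\min\{n_m,d_m\}.
$$
The cost of the best set of restarts is
\begin{equation}\label{eq:Psi}
\Psi(\rho)=\min_{S\subset[M]}\Bigl\{B\sum_{j\in S}\sqrt{d_j\,\nu[j,l_S(j)]}+\sum_{j\notin S}\rho_j\sqrt{d_j\,\nu[j,M]}\Bigr\}.
\end{equation}
Dynamic programming over consecutive elements of $S$ computes it in $O(M^2)$ operations.
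Finally, place client $m$ at position $s_m=\rho[1,m]$ on a line, with $s_0=0$. Let $d(u)=d_j$ for $s_{j-1}<u\le s_j$, and define
\begin{equation}\label{eq:J}
W(u)=\sum_{m:\ u\le s_m<u+B}\nu_m,\qquad J(\rho)=\int_0^{s_M}\sqrt{d(u)W(u)}\,\dd u.
\end{equation}

For $i=1,2,3$, the \emph{worst-case gap} $G_i(\rho)$ is the supremum of
$$
\EE\sup\{|\Delta(f)|:\ f\in\calF\text{ satisfies (H$i$)}\}
$$
over all distributions, losses and models that obey Assumptions \ref{ass:lip}--\ref{ass:dim} with the given $B$, $(n_m)$ and $(d_m)$.

\begin{Theorem}[Optimal rates]\label{thm:main}
(a) Let Assumptions \ref{ass:lip}--\ref{ass:dim} hold and let $\lambda\ge1$.
With probability at least $1-e^{-\lambda d_1}$, simultaneously for all $f\in\calF$ and all $\rho$,
\begin{align}
|\Delta(f)|&\le C\lambda\,\frac{\Psi(\rho)+BD}n&&\text{if $f$ satisfies (H1)},\label{eq:up1}\\
|\Delta(f)|&\le C\lambda\,\frac{J(\rho)+BD}n&&\text{if $f$ satisfies (H3)}.\label{eq:up3}
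\end{align}
If all clients have the same input distribution and $n_m\ge d_m$ for all $m$, then (H1) suffices for \eqref{eq:up3}.

(b) For all $B$, $\rho$, $(n_m)$ and integers $\log_2(2n)\le d_1\le\dots\le d_M$,
\begin{gather*}
\frac{\Psi(\rho)+BD}{12\,n}\le G_2(\rho)\le G_1(\rho)\le C\,\frac{\Psi(\rho)+BD}n,\\
\frac{J(\rho)+BD}{16\,n}\le G_3(\rho)\le C\,\frac{J(\rho)+BD}n.
\end{gather*}
The lower bounds hold with the absolute loss and with $\calF_1\subset\dots\subset\calF_M$.
\end{Theorem}

In \eqref{eq:Psi}, the choice $S=\emptyset$ gives at most the leading term of \cite{Nitta} without logarithms.
The choice $S=[M]$ gives at most the rate $B\sum_m\sqrt{d_mn_m}/n$ of separate training.
By part (b), optimizing over the choices in between is the only further gain that their condition permits.
By part (a), the radii may be read off the trained network.

\section{Results}
We now evaluate the bounds in several situations.

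\subsection{Equal Sample Sizes and Dimensions}
Let $B=1$, $d_j=d$ and $n_m=n/M\ge d$.
Table~\ref{tab:rates} lists the leading terms. The remainder $Md/n$ is of lower order for large $n$.
In the first row, $k$ divides $M$, and $\rho_j$ equals $1$ at the start of each of $k$ equal blocks and $0$ elsewhere.

\begin{table}[ht]
\centering
\caption{Order of the coefficient of $\sqrt{d/n}$. The logarithms in \cite{Nitta} are omitted.}
\label{tab:rates}
\begin{tabular}{l|cccc}
\hline
Radii & Separate training & Nitta et al. & Optimal under (H1), (H2) & Optimal under (H3)\\
\hline
$k$ unit jumps & $\sqrt M$ & $k$ & $\sqrt k$ & $\sqrt k$\\
All equal to $r\in[1/M,1]$ & $\sqrt M$ & $Mr$ & $\min\{Mr,\sqrt M\}$ & $\sqrt{Mr}$\\
\hline
\end{tabular}
\end{table}

For $k=\sqrt M$, both earlier bounds give $\sqrt M$, while the true order is $M^{1/4}$.
The second row separates the conditions.
Pooled distances guarantee a gain in order over separate training only if $r=o(M^{-1/2})$.
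Under (H3), or with a common input distribution, $r=o(1)$ is enough.

\subsection{Short Hierarchies and Small Clients}
If $\sum_j\rho_j\le B$, then $J=\sum_j\rho_j\sqrt{d_j\nu[j,M]}\ge\Psi$, and the three worst-case gaps have the same order.
For longer hierarchies, $\int W\le Bn$ and the Cauchy--Schwarz inequality give $J/n\le(B\sum_j\rho_jd_j/n)^{1/2}$.

The informal discussion in \cite{Nitta} has a remainder of order $M/n$. In general this must be replaced by $BD/n$.
In particular, if $n_m\le d_m$ for every client, the gap can have order $B$ even when all empirical distances are zero.

\subsection{Nonparametric Classes}
Outside Assumption~\ref{ass:dim}, Theorem~\ref{thm:general} can gain a power of $M$ even for short hierarchies.
Let $B=1$, $n_m=n/M$ and $A=[M]$, and assume (H3) with $\rho_j=1/M$.
Suppose that, for a fixed $p\in(0,1/2)$, a piece involving a fraction $a$ of the clients has the majorant $a^{p/2}r^{1-p}/\sqrt n$.
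For the full path, the sum of these majorants has order at least $M^p/\sqrt n$.

Use instead the triples $(k-2^i,k,\min\{k+2^i-1,M\})$ for $k\in[M]$, where $2^i$ is the largest power of two dividing $k$.
They form a decomposition, because the path to $m$ follows the binary expansion of $m$.
With $a=2^i/M$, there are at most $1/a$ triples of level $i$, each with $\|g_e\|_n\le a^{3/2}$.
Once $n$ is large enough that $r_e^*\le M^{-3/2}$, the bound is at most $C\sqrt{\tau/n}\sum_{2^i\le M}(2^i/M)^{1/2-p}=O(\sqrt{\tau/n})$.

\section{Conclusions}
We determined, up to universal constants, how much the empirical distances in a hierarchy of submodels can guarantee about its generalization gap.
The optimal bounds can be computed after training.
Their optimality is in the worst case over models of given dimensions and over training rules, so a particular optimizer may do better.
Like the theorem of \cite{Nitta}, our results concern real-valued outputs.

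\begin{thebibliography}{99}
\bibitem{McMahan} H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{Diao} E. Diao, J. Ding, and V. Tarokh, ``HeteroFL: Computation and communication efficient federated learning for heterogeneous clients,'' in \emph{ICLR}, 2021.
\bibitem{Nitta} S. Nitta, T. Suzuki, A. Rodr\'iguez Mulet, A. Yaguchi, and R. Hirai, ``Scalable federated learning for clients with different input image sizes and numbers of output categories,'' arXiv:2311.08716, 2023.
\bibitem{Suzuki} T. Suzuki, H. Abe, and T. Nishimura, ``Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network,'' in \emph{ICLR}, 2020.
\bibitem{BBM} P. L. Bartlett, O. Bousquet, and S. Mendelson, ``Local Rademacher complexities,'' \emph{Ann. Statist.}, vol. 33, 2005.
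\bibitem{Yousefi} N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, and G. Anagnostopoulos, ``Local Rademacher complexity-based learning guarantees for multi-task learning,'' \emph{J. Mach. Learn. Res.}, vol. 19, 2018.
\bibitem{Maurer} A. Maurer, ``The Rademacher complexity of linear transformation classes,'' in \emph{COLT}, 2006.
\bibitem{Wang} W. Wang, J. Wang, M. Kolar, and N. Srebro, ``Distributed stochastic multi-task learning with graph regularization,'' arXiv:1802.03830, 2018.
\bibitem{Mansour} Y. Mansour, M. Mohri, J. Ro, and A. T. Suresh, ``Three approaches for personalization with applications to federated learning,'' arXiv:2002.10619, 2020.
\bibitem{Emrani} A. Emrani, A. Najafi, and A. Motahari, ``Federated ensemble learning with progressive model personalization,'' arXiv:2602.14244, 2026.
\bibitem{Kavian} M. Kavian, R. Chor, M. Sefidgaran, and A. Zaidi, ``Heterogeneity matters even more in distributed learning: Study from generalization perspective,'' arXiv:2503.01598, 2025.
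\bibitem{Filatrella} D. Filatrella, R. Thobaben, and M. Skoglund, ``A hierarchical sampling framework for bounding the generalization error of federated learning,'' arXiv:2605.03499, 2026.
\bibitem{LT} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{Meir} R. Meir and T. Zhang, ``Generalization error bounds for Bayesian mixture algorithms,'' \emph{J. Mach. Learn. Res.}, vol. 4, 2003.
\bibitem{GZ} E. Gin\'e and J. Zinn, ``Empirical processes indexed by Lipschitz functions,'' \emph{Ann. Probab.}, vol. 14, 1986.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, and L. Valiant, ``A general lower bound on the number of examples needed for learning,'' \emph{Inform. and Comput.}, vol. 82, 1989.
\bibitem{Haussler} D. Haussler, ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{J. Combin. Theory Ser. A}, vol. 69, 1995.
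\bibitem{KR} T. Klein and E. Rio, ``Concentration around the mean for maxima of empirical processes,'' \emph{Ann. Probab.}, vol. 33, 2005.
\end{thebibliography}

\section*{Appendix A: Proofs of the Upper Bounds}
The standard tools used below are collected in Appendix C.
Write $\ell(f,z)-\ell(0,z)=\psi_z(f(x))$. Each $\psi_z$ is $1$-Lipschitz, and $|\psi_z(u)|\le|u|$.

\subsection*{Proof of Theorem~\ref{thm:path}}
Take $A=[M]$. Apply Lemma~\ref{lem:loc} to each $e_j$ with $\tau=t+\log M$, the majorant $r\mapsto\bar\alpha_j\phi_j(r/\sqrt{\bar\alpha_j})$ and the radius $\sqrt{\bar\alpha_j}\,r_j^*$.
We have $\|g_{e_j}(f)\|_n=\sqrt{\bar\alpha_j}\|h_j\|_{\bar n_j}$. Hence, with probability at least $1-e^{-t}$, every $f$ satisfying (H1) belongs to the nonrandom set
$$
\calF^*=\{f\in\calF:\ \|g_{e_j}(f)\|_P\le\sqrt{\bar\alpha_j}\,\dot r_j\text{ for all }j\}.
$$
Symmetrization, Proposition~\ref{prop:contr} and \eqref{eq:decomp} give
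$$
\EE\sup_{\calF^*}|\Delta(f)|\le4\,\EE\sup_{\calF^*}\bigl|X\bigl((f^{(m)})_m\bigr)\bigr|\le4\sum_j\bar\alpha_j\bar R_j(\dot r_j).
$$
On $\calF^*$ we also have $\|(f^{(m)})_m\|_P\le\sigma:=\min\{B,\sum_j\sqrt{\bar\alpha_j}\,\dot r_j\}$.
Proposition~\ref{prop:tal}, with this $\sigma$ and $U=2B$, completes the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:general}}
The clients outside $A$ contribute at most $2B\sum_{m\notin A}n_m/n$ to $|\Delta|$. Let $\Delta_A$ be the contribution of the others. We may assume $A\ne\emptyset$.

Let $Q=\{2^{1-i}B:0\le i\le\lceil\log_2(2n)\rceil\}$. Then $|Q|\le2n$ and $\min Q\le B/n$.
Let $q_e(f)$ be the least element of $Q$ that is at least $\|g_e(f)\|_P$. Define
$$
\beta_e(r)=2R_e(r)+r\sqrt{2\tau/n}+8B\tau/n,\qquad \pi(f)=2\min_{\calE}\sum_{e\in\calE}\beta_e(q_e(f)).
$$
The penalty $\pi$ does not depend on the sample.

There are at most $n^3$ triples. By Proposition~\ref{prop:tal} and a union bound, outside an event of probability $\eta\le2n^4e^{-\tau}$ we have
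$|X(g_e(f))|\le\beta_e(q_e(f))$ for all $e$ and $f$.
By \eqref{eq:decomp}, the variable
$$
Y=\sup_f\bigl[2X\bigl((f^{(m)}\one\{m\in A\})_m\bigr)-\pi(f)\bigr]
$$
is then at most zero. It is always at most $2B$, so $\EE Y_+\le2B\eta$.

Now introduce an independent copy of the sample and random signs, and assign half of $\pi$ to each copy. By convexity, for either sign,
$$
\EE\Bigl(\sup_f[\pm\Delta_A(f)-\pi(f)]\Bigr)_+
\le\EE\Bigl(\sup_f\Bigl[\frac2n\sum_{m\in A}\sum_i\epsilon_{i,m}\psi_{z_i^{(m)}}\bigl(f^{(m)}(x_i^{(m)})\bigr)-\pi(f)\Bigr]\Bigr)_+
\le\EE Y_+.
$$
The last step is Proposition~\ref{prop:contr}.
By Markov's inequality, $|\Delta_A(f)|\le\pi(f)+B/n$ for all $f$, except with probability $4n\eta\le8n^5e^{-\tau}$.

Lemma~\ref{lem:loc} holds for all triples at once, except with probability $n^3e^{-\tau}$.
The two failure probabilities sum to at most $(2n)^5e^{-\tau}=e^{-t}$.
By \eqref{eq:fixed}, $\dot r_e\ge28B\sqrt{\tau/n}$. On the good event we therefore have $q_e(f)\le\max\{B/n,2\|g_e(f)\|_P\}\le2\dot r_e$, and
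$$
|\Delta_A(f)|\le\sum_{e\in\calE}\Bigl[4R_e(2\dot r_e)+4\dot r_e\sqrt{2\tau/n}+17B\tau/n\Bigr]
$$
for every $\calE$. The theorem follows because $4\sqrt2+17/28<7$. \hfill$\square$

\subsection*{Proof of the Upper Bounds in Theorem~\ref{thm:main}}
\emph{Step 1: choosing the clients.}
Let $j_0$ be the least $j\le M$ with $\nu[j,M]\le\bar n_j/2$, and let $j_0=M+1$ if there is none. Take $A=\{m<j_0:\nu_m>0\}$.
The clients with $\nu_m=0$ hold at most $D$ samples. Also $\nu[j_0,M]\le D$, by the choice of $j_0$. Hence
\begin{equation}\label{eq:A}
\sum_{m\notin A}n_m\le2D,\qquad \bar n_j\le2\nu[j,M]\quad\text{for }j<j_0.
\end{equation}
Apply Theorem~\ref{thm:general} with $t=\lambda d_1$ and the majorants of Assumption~\ref{ass:dim}.
Since $\tau\le6\lambda d_1$, we may take $r_e^*=CB\sqrt{\lambda d_k/n}$ for $e=(j,k,l)$.
On an event that does not depend on $\rho$, we obtain for all $f$ and $\calE$
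\begin{equation}\label{eq:param}
n|\Delta(f)|\le C\sum_{e=(j,k,l)\in\calE}\Bigl(\sqrt{\lambda nd_k}\,\|g_e(f)\|_n+\lambda Bd_k\Bigr)+4BD.
\end{equation}

\emph{Step 2: choosing the decomposition.}
Fix $S\subset[M]$. We merge consecutive differences so that the terms $Bd_k$ sum to $O(BD)$.
Discard the blocks that do not meet $A$. Shorten each remaining block to $[a,l]$, where $a$ is its first index and $l$ is its last element of $A$.
In $[a,l]$, mark the index $a$, all elements of $A$, and all $k<l$ with $\lfloor\log_2d_k\rfloor<\lfloor\log_2d_{k+1}\rfloor$.
If the marked indices are $a=k_1<\dots<k_q=l$, use the triples $(0,a,l)$ and $(k_{i-1},k_i,l)$ for $2\le i\le q$. Over all blocks, these form a decomposition.

The sum of $d_k$ over all marked indices is at most $6D$.
The elements of $A$ contribute at most $D$, and so do the first indices, since $d_a\le d_l$.
The dimensions of the other marked indices lie in distinct dyadic ranges, so they sum to at most $4\max_{m\in A}d_m\le4D$.

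For $j\in[a,l]$ put $b_j^2=\sum_{m\in A\cap[j,l]}n_m\|h_j\|_{n_m}^2$, and put $b_j=0$ outside the shortened blocks.
For $e=(k_{i-1},k_i,l)$, the triangle inequality gives $\sqrt n\|g_e\|_n\le\sum_{k_{i-1}<j\le k_i}b_j$. The marking ensures $d_{k_i}\le2d_j$ for these $j$.
For $e=(0,a,l)$, we have $\sqrt n\|g_e\|_n\le B\sqrt{\nu[a,l]}$. If $a\notin S$, then $a=1$, and we use $\sqrt n\|g_e\|_n=b_1$ instead. Thus \eqref{eq:param} gives
\begin{equation}\label{eq:blocks}
n|\Delta(f)|\le C\sqrt\lambda\Bigl(B\sum_{j\in S}\sqrt{d_j\nu[j,l_S(j)]}+\sum_{j\notin S}b_j\sqrt{d_j}\Bigr)+C\lambda BD.
\end{equation}
Under (H1), \eqref{eq:A} gives $b_j\le\rho_j\sqrt{2\nu[j,M]}$. Minimizing over $S$ proves \eqref{eq:up1}.

\emph{Step 3: condition (H3).}
Now $b_j\le\rho_j\sqrt{\nu[j,l_S(j)]}$.
Draw $u_0$ uniformly from $[0,B)$, and let $S$ consist of those $j$ for which $(s_{j-1},s_j]$ meets the grid $u_0+B\mathbb Z$.

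If $j\notin S$, the interval $(s_{j-1},s_{l_S(j)}]$ contains no grid point. So $\nu[j,l_S(j)]\le W(u)$ for every $u\in(s_{j-1},s_j]$, and $\sum_{j\notin S}b_j\sqrt{d_j}\le J$.

If $j\in S$, then $\nu[j,l_S(j)]\le W(u)$ for the last grid point $u$ in $(s_{j-1},s_j]$.
Hence $B\sum_{j\in S}\sqrt{d_j\nu[j,l_S(j)]}$ is at most the sum of $B\sqrt{d(u)W(u)}$ over the grid points in $(0,s_M]$. This sum has mean $J$.
For some $u_0$ the bracket in \eqref{eq:blocks} is therefore at most $2J$, which proves \eqref{eq:up3}.

\emph{Step 4: a common input distribution.}
If $n_m\ge d_m$ for all $m$, then $A=[M]$. If the input distributions also agree, then for $l=l_S(j)$,
$$
\|g_{(j-1,j,l)}\|_P^2=\frac{\nu[j,l]}{\bar n_j}\,\|g_{(j-1,j,M)}\|_P^2.
$$
Both inequalities of Lemma~\ref{lem:loc} hold on our event. Under (H1) they give $b_j^2\le4\rho_j^2\nu[j,l]+C\lambda B^2d_j$.
The extra term adds at most $C\lambda BD$ to \eqref{eq:blocks}, and Step 3 applies to the rest.

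This proves (a). The upper bounds in (b) follow by integrating the tail in $\lambda$. \hfill$\square$

\section*{Appendix B: Proofs of the Lower Bounds}
We show that
\begin{equation}\label{eq:lower}
nG_2\ge\Psi/8,\qquad nG_3\ge J/12,\qquad nG_3\ge BD/4.
\end{equation}
Since $G_3\le G_2\le G_1$, these imply the lower bounds of Theorem~\ref{thm:main}.

All three constructions use labels $y\in\{-1,1\}$ and the loss $|f(x)-By|$, which equals $B-yf(x)$ when $|f(x)|\le B$.
Each construction specifies nonrandom linear spaces $V_j$ of dimension at most $d_j$.
We let $\calF_j$ consist of the functions in $V_1\cup\dots\cup V_j$ that are bounded by $B$, and we let $\calF=\calF_1\times\dots\times\calF_M$.
These classes are nested. Since $M\le2^{d_1}$, Lemma~\ref{lem:dim} gives Assumption~\ref{ass:dim}.

In the first two constructions, client $m$ has inputs $(x,m)$ with $x$ uniform on $[0,1)$, and the labels are independent uniform signs. Then
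\begin{equation}\label{eq:noise}
n\Delta(f)=\sum_{m,i}y_i^{(m)}f^{(m)}(x_i^{(m)},m).
\end{equation}
Let $q_j$ be the largest power of two not exceeding $d_j$. Let $H_j$ be the space of functions on $[0,1)$ that are constant on each of $q_j$ equal cells, so that $H_1\subset\dots\subset H_M$.
Any sum of numbers $\nu_m$ with $m\ge j$ is either zero or at least $q_j$, as Lemma~\ref{lem:sign} requires.

\subsection*{A Partition That Certifies $\Psi$}
For an interval $[a,l]\subset[M]$, let $v(a,l)$ be the maximum of $\sum_{j=a}^l\delta_j\sqrt{d_j\nu[j,l]}$ subject to
\begin{equation}\label{eq:amp}
\delta_j\ge0,\qquad\sum_{j=a}^l\delta_j\le B,\qquad\delta_j^2\,\nu[j,l]\le\rho_j^2\,\nu[j,M].
\end{equation}
Let $\Pi_m$ be the largest sum of $v$ over a partition of $[m]$ into intervals, with $\Pi_0=0$.

\begin{Lemma}\label{lem:dual}
We have $\Psi\le2\sqrt2\,\Pi_M$.
\end{Lemma}
\begin{IEEEproof}
Put $p_m=\Pi_m-\Pi_{m-1}\ge0$ and $w_j=\rho_j\sqrt{d_j\nu[j,M]}$. We claim that, for $a\le k\le l$,
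\begin{equation}\label{eq:price}
p[a,l]\ge v(a,l)\ge\min\bigl\{w[a,k],\ B\sqrt{d_a\nu[k,l]}\bigr\}.
\end{equation}
The first inequality follows by appending $[a,l]$ to an optimal partition of $[a-1]$.
For the second, we may assume $\nu[k,l]>0$. Take $\delta_j=\rho_j\sqrt{\nu[j,M]/\nu[j,l]}$ for $j\in[a,k]$, and $\delta_j=0$ otherwise.
If these numbers sum to at most $B$, they are feasible and have value $w[a,k]$.
If not, scale them to sum to $B$. Their value is then at least $B\sqrt{d_a\nu[k,l]}$.

Define
$$
S=\bigl\{a\in[M]:\ p[a,l]\ge B\sqrt{d_a\nu[a,l]/2}\ \text{ for all }l\ge a\bigr\}.
$$
The blocks of $S$ are disjoint, so $B\sum_{j\in S}\sqrt{d_j\nu[j,l_S(j)]}\le\sqrt2\,\Pi_M$.

Next take $a\notin S$, and let $l\ge a$ be the least index with $p[a,l]<B\sqrt{d_a\nu[a,l]/2}$.
Let $k\ge a$ be the least index with $\nu[a,k]\ge\nu[a,l]/2$.
Then $\nu[k,l]\ge\nu[a,l]/2$, so the second entry of the minimum in \eqref{eq:price} exceeds $p[a,l]$. It follows that $w[a,k]\le p[a,l]$.
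If $k<l$, the minimality of $l$ gives
$$
p[a,k]\ge B\sqrt{d_a\nu[a,k]/2}\ge B\sqrt{d_a\nu[a,l]/4}\ge p[a,l]/\sqrt2.
$$
Whether $k<l$ or $k=l$, we conclude that $w[a,k]\le\sqrt2\,p[a,k]$.

Apply this to the first index outside $S$, then to the first index outside $S$ beyond the resulting $k$, and so on.
The intervals $[a,k]$ are disjoint and cover $[M]\setminus S$. Hence $\sum_{j\notin S}w_j\le\sqrt2\,\Pi_M$. Adding the two estimates proves the lemma.
\end{IEEEproof}

\subsection*{The Term $\Psi$}
Fix a partition attaining $\Pi_M$, with optimal amplitudes $\delta_j$ on each of its intervals.
For $j$ in the interval $[a,l]$, let $V_j$ consist of the functions
$$
(x,m)\mapsto\xi(x)\one\{a\le m\le l,\ \nu_m>0\},\qquad\xi\in H_j.
$$
Choose $\xi_j\in H_j$ with values $\pm1$ to maximize $\sum y\,\xi_j(x)$ over the samples of the clients $m\in[j,l]$ with $\nu_m>0$. Set
$$
f^{(j)}(x,m)=\one\{a\le m\le l,\ \nu_m>0\}\sum_{k=a}^j\delta_k\xi_k(x).
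$$
By \eqref{eq:amp}, $f^{(j)}\in\calF_j$.

We verify (H2). On the clients $m\ge j$, the function $|h_j|$ equals $\delta_j$ if $m\le l$ and $\nu_m>0$, and it vanishes otherwise.
This includes $j=a$, because $f^{(a-1)}$ vanishes on the clients $m\ge a$.
So $\|h_j\|_{\bar n_m}=0$ unless $m\le l$ and $\nu[m,l]>0$. In that case
$$
\|h_j\|_{\bar n_m}^2=\delta_j^2\frac{\nu[m,l]}{\bar n_m}\le\delta_j^2\frac{\nu[m,l]}{\nu[m,M]}\le\delta_j^2\frac{\nu[j,l]}{\nu[j,M]}\le\rho_j^2,
$$
since $x\mapsto x/(x+\nu[l+1,M])$ is nondecreasing for $x>0$.

In \eqref{eq:noise}, the function $\delta_j\xi_j$ is evaluated on exactly the samples that were used to choose it. Lemmas \ref{lem:sign} and \ref{lem:dual} give
$$
n\,\EE\Delta(f)\ge\frac12\sum_{[a,l]}\sum_{j=a}^l\delta_j\sqrt{q_j\nu[j,l]}\ge\frac{\Pi_M}{2\sqrt2}\ge\frac\Psi8.
$$

\subsection*{The Term $J$}
Let $V_j$ consist of the functions $(x,m)\mapsto\xi(x)\one\{\nu_m>0\}$ with $\xi\in H_j$. Put $K(r)=(1-r/(2B))_+$ for $r\ge0$.
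For $u\in(s_{j-1},s_j]$, choose $\xi_u\in H_j$ with values $\pm1$ to maximize
$$
Z_u=\sum_{m:\ s_m\ge u,\ \nu_m>0}K(s_m-u)\sum_iy_i^{(m)}\xi_u(x_i^{(m)}).
$$
Break ties on each cell in favor of $+1$. Define
$$
F_s=\frac12\int_0^sK(s-u)\,\xi_u\,\dd u,\qquad f^{(j)}(x,m)=F_{s_j}(x)\one\{\nu_m>0\}.
$$
We have $F_{s_j}\in H_j$ and $\int_0^\infty K=B$, so $f^{(j)}\in\calF_j$. For $\delta\ge0$,
$$
\|F_{s+\delta}-F_s\|_\infty\le\frac\delta2+\frac12\int_0^\infty\bigl(K(r)-K(r+\delta)\bigr)\dd r\le\delta.
$$
Thus (H3) holds.

In $Z_u$, at least $W(u)$ samples have weight at least $1/2$. By Lemma~\ref{lem:sign}, $\EE Z_u\ge\frac14\sqrt{d(u)W(u)/2}$.
Hence \eqref{eq:noise} gives
$$
n\,\EE\Delta(f)=\frac12\int_0^{s_M}\EE Z_u\,\dd u\ge\frac J{8\sqrt2}\ge\frac J{12}.
$$
If every $\nu_m$ is positive, the second coordinate of the input can be deleted. So the term $J$ is also necessary for a common input distribution.

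\subsection*{The Term $BD$}
Let client $m$ put mass $1/(2n_m)$ on each input $(i,m)$ with $1\le i\le\min\{n_m,d_m\}$, and the remaining mass on $(0,m)$. All labels are $-1$.
Let $V_m$ be the space of functions supported on the inputs $(i,m)$ with $1\le i\le\min\{n_m,d_m\}$.
Let $f^{(m)}$ equal $B$ at those of these inputs that are missing from the sample, and zero elsewhere.

Every submodel vanishes on every training input, so (H3) holds for all $\rho$.
Each of the rare inputs is missing with probability $(1-1/(2n_m))^{n_m}\ge1/2$. Therefore
$$
n\,\EE\Delta(f)\ge\sum_mn_m\cdot\frac B{2n_m}\cdot\frac{\min\{n_m,d_m\}}2=\frac{BD}4.
$$
This proves \eqref{eq:lower} and completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

\section*{Appendix C: Auxiliary Lemmas}
\begin{Proposition}[Talagrand's inequality; {\cite[Theorem 1.1]{KR}}]\label{prop:tal}
Let $\zeta_1,\dots,\zeta_n$ be independent, not necessarily identically distributed.
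Consider a countable family of tuples $(\varphi_i)_{i\le n}$ with $\EE\varphi_i(\zeta_i)=0$, $|\varphi_i|\le U$ and $\frac1n\sum_i\EE\varphi_i(\zeta_i)^2\le\sigma^2$.
Let $Z=\sup|\frac1n\sum_i\varphi_i(\zeta_i)|$. For $t>0$, with probability at least $1-e^{-t}$,
$$
Z\le2\EE Z+\sigma\sqrt{2t/n}+4Ut/n.
$$
\end{Proposition}
This follows by inverting the bound $\Pr(Z\ge\EE Z+x)\le\exp(-nx^2/(2\sigma^2+4U\EE Z+3Ux))$ of \cite{KR}.

\begin{Proposition}[Contraction; {\cite[Theorem 4.12 and its proof]{LT}}]\label{prop:contr}
Let $\psi_1,\dots,\psi_n$ be $1$-Lipschitz with $\psi_i(0)=0$. Let $\Phi$ be convex and nondecreasing, and let $\theta=(\theta_0,\dots,\theta_n)$ range over a bounded set. Then
\begin{gather*}
\EE\,\Phi\Bigl(\sup_\theta\Bigl[\theta_0+\sum_{i=1}^n\epsilon_i\psi_i(\theta_i)\Bigr]\Bigr)\le\EE\,\Phi\Bigl(\sup_\theta\Bigl[\theta_0+\sum_{i=1}^n\epsilon_i\theta_i\Bigr]\Bigr),\\
\EE\sup_\theta\Bigl|\sum_{i=1}^n\epsilon_i\psi_i(\theta_i)\Bigr|\le2\,\EE\sup_\theta\Bigl|\sum_{i=1}^n\epsilon_i\theta_i\Bigr|.
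\end{gather*}
\end{Proposition}
The first inequality is proved there for $n=1$. The general case follows by conditioning on all signs but one and iterating.

\begin{Lemma}[Localization, as in \cite{BBM}]\label{lem:loc}
Let $\tau>0$, and let $s=r_e^*$ satisfy \eqref{eq:fixed}. With probability at least $1-e^{-\tau}$, every $g=g_e(f)$ satisfies
$$
\|g\|_P^2\le2\|g\|_n^2+s^2\qquad\text{and}\qquad\|g\|_n^2\le2\|g\|_P^2+s^2.
$$
\end{Lemma}
\begin{IEEEproof}
Pieces are bounded by $2B$, and the square is $4B$-Lipschitz on $[-2B,2B]$. Symmetrization and contraction give
\begin{equation}\label{eq:square}
\EE\sup_{\|g\|_P\le r}\bigl|\|g\|_n^2-\|g\|_P^2\bigr|\le16BR_e(r).
\end{equation}
Let $Z=\sup_g\bigl|\|g\|_n^2-\|g\|_P^2\bigr|/(\|g\|_P^2+s^2)$.
Split the class into the ball $\|g\|_P\le s$ and the shells $2^{k-1}s<\|g\|_P\le2^ks$. This gives
$$
\EE Z\le\frac{16B\phi_e(s)}{s^2}\Bigl(1+\sum_{k\ge1}\frac{2^k}{4^{k-1}}\Bigr)=\frac{80B\phi_e(s)}{s^2}\le\frac15.
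$$
The functions $g_m^2/(\|g\|_P^2+s^2)$ take values in $[0,4B^2/s^2]$. Their average second moment is at most $4B^2\|g\|_P^2/(\|g\|_P^2+s^2)^2\le B^2/s^2$.
By Proposition~\ref{prop:tal} and \eqref{eq:fixed}, $Z\le\frac25+\frac1{20}+\frac1{50}<\frac12$ with the stated probability. Both inequalities follow.
\end{IEEEproof}

\begin{Lemma}[Sufficient conditions for Assumption~\ref{ass:dim}]\label{lem:dim}
There is a universal constant $\kappa$ with the following property. Let Assumption~\ref{ass:bdd} hold, and let $\log_2(2n)\le d_1\le\dots\le d_M$ be integers. Then each of the conditions below implies Assumption~\ref{ass:dim}.
\begin{itemize}
\item[(i)] Each $\calF_j$ lies in a union of at most $2^{d_j}$ linear spaces of dimension at most $d_j$.
\item[(ii)] For any $n$ inputs, each $\calF_j$ is covered by $2^{d_j}$ balls of radius $B/n$ in the empirical $L^1$-norm.
\end{itemize}
\end{Lemma}
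\begin{IEEEproof}
Fix $e=(j,k,l)$. Under (i), the pieces lie in at most $4^{d_k}$ spaces of dimension at most $2d_k$.
Within one space, expansion in an orthonormal basis for $\|\cdot\|_P$ bounds the expected supremum of $|X(g)|$ over $\|g\|_P\le r$ by $r\sqrt{2d_k/n}$.
Apply Proposition~\ref{prop:tal} to the localized pieces in each space, with $\sigma=r$, $U=2B$ and $t+2d_k$ in place of $t$.
A union bound over the spaces and integration in $t$ give the claim.

Under (ii), condition on the inputs. The pieces with $\|g\|_P\le r$ have an empirical $L^1$-cover of radius $4B/n$ by at most $4^{d_k}$ of their own members.
Let $\hat\sigma$ be the supremum of their empirical norms.
The maximal inequality for finitely many Rademacher sums gives $R_e(r)\le4B/n+3\sqrt{d_k/n}\,\EE\hat\sigma$.
By \eqref{eq:square}, $\EE\hat\sigma\le r+4\sqrt{BR_e(r)}$. Solving for $R_e(r)$ gives the claim.
\end{IEEEproof}

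\begin{Lemma}[Fitting random signs]\label{lem:sign}
Let $x_i$ be uniform on $[0,1)$ and let $y_i$ be uniform signs, all independent.
Let $w_i\ge0$ be finitely many fixed weights, of which $N$ are at least $w$, where $N=0$ or $N\ge q$.
If $\xi$ ranges over the $\pm1$-valued functions that are constant on each of $q$ equal cells, then
$$
\EE\max_\xi\sum_iw_iy_i\xi(x_i)\ge\frac w2\sqrt{qN}.
$$
\end{Lemma}
\begin{IEEEproof}
The maximum equals the sum over cells $c$ of $|\sum_iw_iy_i\one\{x_i\in c\}|$, so the case $N=0$ is trivial.
The mean of each term is convex and even in each weight, hence nondecreasing for $w_i\ge0$.
We may therefore replace $N$ of the weights by $w$ and the others by zero.

Let $Y=\sum_{i\le N}y_i\one\{x_i\in c\}$ and $\mu=N/q\ge1$. Then $\EE Y^2=\mu$ and $\EE Y^4\le\mu+3\mu^2\le4\mu^2$.
H\"older's inequality gives $\EE|Y|\ge(\EE Y^2)^{3/2}/(\EE Y^4)^{1/2}\ge\sqrt\mu/2$. Summing over the $q$ cells completes the proof.
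\end{IEEEproof}

\end{document}
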